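\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\off}{off}
\DeclareMathOperator{\tf}{tf}
\DeclareMathOperator{\Cay}{Cay}
\DeclareMathOperator{\ad}{ad}

\title{Fluctuating Isotropic Noise Makes Double-Bracket\\
Eigendecomposition Globally Convergent\\ at Dimension-Free Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Cayley double-bracket (Wegner) iteration for diagonalizing a symmetric
matrix $C$ when each matrix--vector product carries its own isotropic shift.
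With a common shift the iteration stalls at saddles, and its known global guarantee
is almost-sure convergence without a rate. We prove that independent fluctuations of
the shift remove the saddles in expectation and leave no noise floor. The mechanism
is an exact identity: the It\^o drift that the fluctuations induce on the diagonal of
the rotated matrix is a negative multiple of the Wegner drift, and at a critical noise
level the diagonal is a martingale. Let $\Delta$ be the spectral width and $g$ the
smallest gap. For fluctuations of size $\Delta$ and \emph{every} initial basis, the
expected off-diagonal energy contracts by a factor $1-cg^2/\Delta^2$ per step, with $c$
an absolute constant. Without any gap, the energy per row is $O(\Delta^2/k)$ after $k$
steps. Both rates are sharp for this iteration, and they give global input-to-state
stability in mean square. On a rank-one spike, constant accuracy takes $O(\log^2 n)$
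steps, while the noise-free iteration needs order $n/\log n$ steps even from a
Haar-random basis. Exponentially small fluctuations already give polynomial time.
\end{abstract}

\section{Introduction}

The double-bracket flow with generator $\Omega=[A,\diag(A)]$, $A=M^\top CM$, is gradient
descent on the off-diagonal energy $f(M)=\frac12\|\off(A)\|_F^2$ over $SO(n)$. It is a
continuous analogue of Jacobi's method \cite{CD} and is known in physics as the
G{\l}azek--Wilson--Wegner flow \cite{GW,Weg}. Li and Feng \cite{LF} proposed its Cayley
discretization as a streaming eigensolver, because the generator is unchanged when an
isotropic background $\sigma_k^2I$ is added to $C$.

How long the method takes has remained open. The rates and stability bounds of
\cite{LF} apply once the diagonal entries of $A$ are separated. Almost every initial
basis eventually reaches that region, but no bound on the entry time is given, and
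\cite{LF} lists this as a limitation. The obstacle is the set of saddles: every
block-diagonal $A$ whose blocks have constant diagonal is a fixed point. Negative
curvature at these points is not enough, since gradient descent can need exponential
time on functions with only strict saddles \cite{Du}.

We show that the isotropic background itself overcomes the obstacle. One step makes $n$
matrix--vector products (MVPs), and the model of \cite{LF} gives all of them the same
shift. Suppose instead that the shift fluctuates from one product to the next. The
unchanged algorithm then computes the generator
\[
[A,\ \diag(A)+Z],\qquad Z\ \text{a random diagonal matrix}.
\]
The extra term vanishes at every eigenbasis, so it need not be annealed. Elsewhere it
spreads the diagonal of $A$, and it does so in all rows at once. The difficulty is that
it also biases the diagonal, through terms of degree three and higher in $\off(A)$, and
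norm bounds on these terms exceed the gain. We prove that they cancel: exactly in
continuous time, and to all orders, up to a controlled remainder, for the Cayley step.

\paragraph{Contributions.}
\begin{enumerate}
\item \textbf{Martingale structure.} In continuous time the diagonal of $A$ obeys an
explicit equation driven by a graph Laplacian, and it is a martingale at a critical
noise level (Theorem~\ref{thm:mart}).
\item \textbf{Global rates from every initial basis.} We prove a descent inequality valid
on all of $SO(n)$ (Theorem~\ref{thm:descent}). It yields linear, gap-free and low-rank
rates (Theorem~\ref{thm:main}) and a uniform entry time (Corollary~\ref{cor:entry}).
Exponentially small fluctuations suffice for polynomial time (Theorem~\ref{thm:tiny}).
\item \textbf{Global input-to-state stability.} The iteration tolerates adaptive
perturbations and tracks drifting matrices, even through eigenvalue crossings, with no
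assumption on the initial basis (Theorem~\ref{thm:iss}).
\item \textbf{Sharpness and separation.} The linear and gap-free rates are optimal for
this iteration up to constants (Proposition~\ref{prop:sharp}). On a spiked matrix the
fluctuations give an exponential speedup (Proposition~\ref{prop:spike}).
\end{enumerate}

\paragraph{Scope.}
We treat the full-basis iteration with the exact Cayley map, in exact arithmetic. If the
oracle does not fluctuate, the user can supply the fluctuations with $n$ random bits per
step (Remark~\ref{rem:calib}). To our knowledge these are the first non-asymptotic rates
of global convergence to diagonal form for the Wegner iteration. We do not claim a
faster direct solver for one static matrix.

\section{Problem Setup and Martingale Structure}

\subsection{Observation Model}

Let $n\ge2$ and let $C\in\mathbb R^{n\times n}$ be symmetric, with spectrum contained in
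an interval of length $\Delta>0$. Put
\[
g:=\min_{i\ne j}|\lambda_i(C)-\lambda_j(C)|\ge0,\qquad
\nu:=\min_{\alpha\in\mathbb R}\|C-\alpha I\|_*,
\]
where $\|\cdot\|_*$ is the nuclear norm. At step $k$ the $i$-th MVP is taken with the
operator
\begin{equation}\label{eq:model}
C+(\sigma_k^2+\xi_{k,i})I .
\end{equation}
The levels $\sigma_k^2$ are arbitrary. The $\xi_{k,i}$ are i.i.d.\ with mean zero,
variance $s^2$ and $|\xi_{k,i}|\le b$. We assume $s>0$ unless stated otherwise.
Anisotropic perturbations are added in Section~\ref{sec:iss}.

\subsection{Objective and Laplacian}

For $M\in SO(n)$ write $A=M^\top CM=D+B$, where $D=\diag(A)$ and $B=\off(A)$. Define
\[
a_i:=A_{ii},\qquad v_i:=\sum_jB_{ij}^2,\qquad \Omega:=[A,D],\qquad
(Lh)_i:=\sum_jB_{ij}^2(h_i-h_j).
\]
Thus $L$ is the Laplacian of the graph with weights $B_{ij}^2$, and $v$ is its degree
vector. Unmarked norms and inner products are Euclidean for vectors and Frobenius for
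matrices, and $\|\cdot\|_2$ is the operator norm. We have
\begin{equation}\label{eq:basic}
f=\tfrac12\sum_iv_i=\tfrac12\|C\|^2-\tfrac12\|a\|^2,\qquad
\|\Omega\|^2=2a^\top La,\qquad \|L\|^2\ge\|v\|^2\ge\frac{4f^2}{n}.
\end{equation}
The numbers $a_i$ and $v_i$ are the mean and variance of the spectral measure of $C$ in
the $i$-th column of $M$. Hence $v_i\le\Delta^2/4$ and $f\le n\Delta^2/8$.

\subsection{Cayley Iteration}

The algorithm of \cite{LF} multiplies the columns of $M_k$ by the oracle, collects the
answers in $Y_k$, forms $\widetilde A_k=M_k^\top Y_k$, and rotates by the Cayley
transform of $\eta[\widetilde A_k,\diag(\widetilde A_k)]$. Under \eqref{eq:model},
$\widetilde A_k=A_k+\sigma_k^2I+Z_k$, where $Z_k$ is diagonal with entries $\xi_{k,i}$.
So the iteration is
\begin{equation}\label{eq:iter}
M_{k+1}=M_k\Cay\bigl(\eta[A_k,D_k+Z_k]\bigr),\qquad
\Cay(\Xi):=(I-\tfrac12\Xi)^{-1}(I+\tfrac12\Xi).
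\end{equation}
The levels $\sigma_k^2$ drop out, as in \cite{LF}. The dimensionless noise level is
\[
\kappa:=\eta s^2 .
\]

\subsection{The Martingale Identity}

Let $P_i=e_ie_i^\top$ and $X_i=[A,P_i]$. Matching the first two moments of
\eqref{eq:iter} per unit time $t=\eta k$, as $\eta\to0$ with $\kappa$ fixed, leads to the
It\^o equation
\begin{equation}\label{eq:sde}
\dd M=M\Bigl(\Omega+\frac\kappa2\sum_iX_i^2\Bigr)\dd t+\sqrt\kappa\sum_iMX_i\,\dd\beta_i,
\end{equation}
with independent Brownian motions $\beta_i$. This equation shows the mechanism in its
simplest form. The discrete results are proved directly and use no limit.

\begin{theorem}[Martingale Identity]\label{thm:mart}
Let $\kappa>0$. For every $M_0\in SO(n)$, the solution of \eqref{eq:sde} stays in
$SO(n)$ and
\begin{equation}\label{eq:mart}
\boxed{\ \dd a=2(1-\kappa)La\,\dd t+2\sqrt\kappa\,L\,\dd\beta .\ }
\end{equation}
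The drift of $f$ equals $-(1-\kappa)\|\Omega\|^2-2\kappa\|L\|^2$. Consequently:
\begin{enumerate}[label=(\roman*)]
\item If $\kappa\le1$, then $\E f(M_t)\le n/(8\kappa t)$.
\item If $\kappa=1$, then $A_t$ converges almost surely to a diagonal matrix $A_\infty$,
and $\E A_\infty=\diag(A_0)$.
\item If $\kappa>1$ and $C$ is not scalar, the drift of $f$ is positive at points
arbitrarily close to any minimizer.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:mart}. Part (ii) writes the initial diagonal as the
mean of a random permutation of the spectrum. It is a dynamical form of Schur's
majorization theorem.

\section{Global Convergence via Expected Descent}

From now on the step size satisfies
\begin{equation}\label{eq:step}
0<\eta\le\frac{1}{10(\Delta+2b)^2}.
\end{equation}

\subsection{Global Ingredients}

\begin{theorem}[Expected Descent]\label{thm:descent}
For every $M\in SO(n)$, one step $M\mapsto M^+$ of \eqref{eq:iter} satisfies
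\begin{equation}\label{eq:descent}
\boxed{\ \E f(M^+)\le f(M)-\Gamma(M),\qquad
\Gamma:=\frac\eta2\|\Omega\|^2+\kappa\eta\|v\|^2 .\ }
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:descent}. The first term of $\Gamma$ is the usual
gradient term. The second comes from the noise and vanishes only when $A$ is diagonal.
Together they satisfy a Polyak--{\L}ojasiewicz inequality on the whole group.

\begin{lemma}[Global Dissipation]\label{lem:PL}
For every $M\in SO(n)$, $\ g^2f\le 8\|v\|^2+2\|\Omega\|^2$.
\end{lemma}

\begin{proof}
Assume $g>0$. Let $u_\alpha$ be orthonormal eigenvectors of $C$. The matrix
$p_{\alpha i}=(u_\alpha^\top Me_i)^2$ is doubly stochastic. Call row $i$ \emph{light} if
$v_i\le g^2/8$. Since
\[
v_i=\tfrac12\sum_{\alpha,\alpha'}p_{\alpha i}p_{\alpha'i}(\lambda_\alpha-\lambda_{\alpha'})^2
\ge\tfrac12g^2\bigl(1-\max_\alpha p_{\alpha i}\bigr),
\]
a light row has an index $\alpha$ with $p:=p_{\alpha i}\ge3/4$. Cauchy--Schwarz applied to
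$p(\lambda_\alpha-a_i)=-\sum_{\alpha'\neq\alpha}p_{\alpha'i}(\lambda_{\alpha'}-a_i)$ gives
$p^2(\lambda_\alpha-a_i)^2\le(1-p)\bigl(v_i-p(\lambda_\alpha-a_i)^2\bigr)$. Hence
$(\lambda_\alpha-a_i)^2\le v_i/3<g^2/16$. Two light rows cannot share the index $\alpha$,
so their diagonal entries differ by at least $g/2$.

In $f=\sum_{i<j}B_{ij}^2$, the pairs of light rows therefore contribute at most
$4g^{-2}\sum_{i<j}(a_i-a_j)^2B_{ij}^2=2\|\Omega\|^2/g^2$. The other pairs contribute at
most $\sum_{i\text{ not light}}v_i\le8\|v\|^2/g^2$.
\end{proof}

\subsection{Rates and Uniform Entry Time}

\begin{theorem}[Global Rates]\label{thm:main}
For every $M_0\in SO(n)$ and $k\ge1$, the iteration \eqref{eq:iter} satisfies:
\begin{enumerate}[label=(\roman*)]
\item \emph{Linear rate:}
$\ \E f(M_k)\le\bigl(1-\tfrac18\kappa\eta g^2\bigr)^kf(M_0)$.
\item \emph{Gap-free rate:} $\displaystyle\ \E f(M_k)\le\frac{n}{4\kappa\eta k}$.
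\item \emph{Low-rank rate:}
$\displaystyle\ \E f(M_k)\le\frac{\nu\log(n+1)}{3\kappa^2\sqrt{\eta k}}$.
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{eq:step}, $\kappa\le1/40$. So Lemma~\ref{lem:PL} gives
$\Gamma\ge\kappa\eta(\|v\|^2+\frac14\|\Omega\|^2)\ge\frac18\kappa\eta g^2f$, which proves
(i). Write $\bar f_k=\E f(M_k)$. By \eqref{eq:basic}, \eqref{eq:descent} and Jensen's
inequality, $\bar f_{k+1}\le\bar f_k-4\kappa\eta\bar f_k^2/n$. Hence
$1/\bar f_{k+1}\ge1/\bar f_k+4\kappa\eta/n$, which proves (ii). Part (iii) uses an entropy
as a second Lyapunov function; see Appendix~\ref{app:lowrank}.
\end{proof}

\begin{remark}[Calibrated Fluctuations]\label{rem:calib}
If the oracle has a common shift, add independent fair signs $\pm\Delta/2$ to the diagonal
of $\widetilde A_k$ and take $\eta=1/(40\Delta^2)$. Then \eqref{eq:step} holds and
$\kappa=1/160$. The three bounds become
\[
(1-cg^2/\Delta^2)^kf(M_0),\qquad O(n\Delta^2/k),\qquad O(\nu\Delta\log n/\sqrt k),
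\]
with absolute constants, which we have not optimized.
\end{remark}

The local theory of \cite{LF} applies on
$\mathcal N_{\underline\delta}=\{M:\min_{i\ne j}|a_i-a_j|\ge\underline\delta\}$.

\begin{corollary}[Uniform Entry Time]\label{cor:entry}
Let $0<\underline\delta<g$ and $0<\zeta<1$. For every $M_0$, with probability at least
$1-\zeta$,
\[
M_k\in\mathcal N_{\underline\delta}\qquad\text{for all }\
k\ge\frac{8}{\kappa\eta g^2}\log\frac{n\Delta^2}{\zeta(g-\underline\delta)^2}.
\]
\end{corollary}

\begin{proof}
By Weyl's inequality, $\min_{i\neq j}|a_i-a_j|\ge g-2\sqrt{2f}$. So it suffices that
$f\le f_{\rm thr}:=(g-\underline\delta)^2/8$. The sequence $f(M_k)$ is a nonnegative
supermartingale, whence
$\mathbb P(\sup_{j\ge k}f(M_j)>f_{\rm thr})\le\E f(M_k)/f_{\rm thr}$. Apply
Theorem~\ref{thm:main}(i) with $f(M_0)\le n\Delta^2/8$.
\end{proof}

\subsection{Exponentially Small Fluctuations}

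The iteration counts in Theorem~\ref{thm:main} are polynomial in $1/s$. This dependence
becomes polylogarithmic if polynomial factors in $n$ are allowed.

\begin{theorem}[Small Fluctuations]\label{thm:tiny}
There is an absolute constant $K$ with the following property. Let the $\xi_{k,i}$ be fair
signs $\pm s$ with $0<s\le\Delta/2$, and let $\eta=1/(40\Delta^2)$. For every $M_0$ and
$0<\varepsilon<1$,
\[
\E f(M_k)\le\varepsilon\Delta^2\qquad\text{whenever}\qquad
k\ge(2n/\varepsilon)^K\log^2(\Delta/s).
\]
\end{theorem}

The proof is in Appendix~\ref{app:tiny}. For $s=0$ no such bound holds, because saddles
are fixed points.

\section{Global Input-to-State Stability}\label{sec:iss}

Replace $C$ in \eqref{eq:model} by symmetric matrices $C_k$, each of spectral width at most
$\Delta$. An adversary may choose $C_k$ after seeing $M_0,\dots,M_k$, but before $Z_k$ is
drawn. Let $\tf$ denote the trace-free part, and put
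\[
y_k:=\bigl(\E\|\off(M_k^\top C_kM_k)\|^2\bigr)^{1/2}.
\]

\begin{theorem}[Global ISS and Tracking]\label{thm:iss}
Suppose $\|\tf(C_{k+1}-C_k)\|\le\delta$ for all $k$. For every $M_0$ and $k\ge1$:
\begin{enumerate}[label=(\roman*)]
\item If all gaps of all $C_k$ are at least $g>0$, then
$\displaystyle\ y_k\le\Bigl(1-\frac{\kappa\eta g^2}{16}\Bigr)^ky_0+\frac{16\,\delta}{\kappa\eta g^2}$.
\item With no gap assumption,
$\displaystyle\ y_k\le\Bigl(\frac{n}{2\kappa\eta k}\Bigr)^{1/2}+\Bigl(\frac{n\delta}{\kappa\eta}\Bigr)^{1/3}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:descent} to $C_k$, conditionally on the past. Then pass from $C_k$
to $C_{k+1}$, which changes the off-diagonal norm by at most $\delta$. With
Lemma~\ref{lem:PL} this gives $y_{k+1}\le(1-\kappa\eta g^2/16)y_k+\delta$, and (i) follows.

With \eqref{eq:basic} it gives $y_{k+1}\le y_k-\mu y_k^3+\delta$, where $\mu=\kappa\eta/n$.
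Let $y_*=(\delta/\mu)^{1/3}$. Since $y_k\le\sqrt n\Delta/2$, we may assume
$y_*\le\sqrt n\Delta/2$. The map $y\mapsto y-\mu y^3$ is increasing on
$[0,\sqrt n\Delta/2]$. Therefore $z_k=(y_k-y_*)_+$ satisfies $z_{k+1}\le z_k-\mu z_k^3$.
Hence $z_{k+1}^{-2}\ge z_k^{-2}+2\mu$, and (ii) follows.
\end{proof}

For the model $C_k=C+E_k$ of \cite{LF}, with $\|\tf E_k\|\le e$, take $\delta=2e$. If
also $\|\tf E_k\|_2\le g/4$, the gaps of $C_k$ are at least $g/2$. The root-mean-square
off-diagonal norm of $M_k^\top CM_k$ then has upper limit at most
$e+128e/(\kappa\eta g^2)$, from every initial basis. With calibrated fluctuations this is
$O(\Delta^2e/g^2)$, the order of the local noise ball in \cite{LF}.

\section{Sharpness and the Noise-Free Baseline}

Both propositions below are proved in Appendix~\ref{app:lower}.

\begin{proposition}[Matching Lower Bounds]\label{prop:sharp}
Let $n$ be even and $M_0=I$. Let $C$ be a direct sum of $2\times2$ blocks, each with two
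equal diagonal entries and off-diagonal entry $w/2$. Under \eqref{eq:step},
\[
\E f(M_k)\ge(1-\eta w^2)^{2k}f(M_0),\qquad f(M_0)=nw^2/8 .
\]
\end{proposition}

An equispaced spectrum can be arranged in this way with $w=g$. For
$k\ge1/(4\eta\Delta^2)$, the choice $w^2=1/(4\eta k)$ gives $\E f(M_k)\ge n/(64\eta k)$. So
for constant $\kappa$, the exponent in Theorem~\ref{thm:main}(i) and the bound in
Theorem~\ref{thm:main}(ii) are optimal up to constant factors.

\begin{proposition}[The Noise-Free Iteration Is Slow on a Spike]\label{prop:spike}
Let $C=u_\star u_\star^\top$ with $\|u_\star\|=1$. Let $s=0$, let $\eta>0$ be arbitrary, and
let $M_0$ be Haar-random. With probability at least $1-2/n$,
\[
f(M_k)\ge\frac14\qquad\text{for all $k$ with }\ \eta k\le\frac{n}{8\log n}-1 .
\]
\end{proposition}

In this example $\Delta=\nu=1$. With calibrated fluctuations,
Theorem~\ref{thm:main}(iii) gives $\E f(M_k)\le\varepsilon$ after
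$O(\varepsilon^{-2}\log^2n)$ steps. At the same step size the noise-free iteration needs at
least order $n/\log n$ steps. So fresh fluctuations achieve something that random
initialization cannot.

\section{Conclusion and Limitations}

A shift shared by all products of a step has no effect on the double-bracket iteration. A
shift that fluctuates between products adds a second dissipation term, which is positive at
every saddle and zero at every solution. This term gives convergence rates and stability
bounds that hold on all of $SO(n)$.

\paragraph{Limitations.}
We do not settle whether the exactly noise-free iteration converges in polynomial time from
a Haar-random basis. Our upper bounds hold in expectation or with high probability, and they
measure the error in Frobenius norm. The cancellation uses that the fluctuations are
independent and identically distributed. The Stiefel iteration of \cite{LF} is not covered.
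We report no experiments.

\begin{thebibliography}{99}\small
\bibitem{ABBH} S.~L. Adler, D.~C. Brody, T.~A. Brun and L.~P. Hughston. Martingale models for quantum state reduction. \emph{J. Phys. A} 34, 2001.
\bibitem{Ball} K.~Ball. An elementary introduction to modern convex geometry. In \emph{Flavors of Geometry}, 1997.
\bibitem{BGKS} J.~Banks, J.~Garza-Vargas, A.~Kulkarni and N.~Srivastava. Pseudospectral shattering, the sign function, and diagonalization in nearly matrix multiplication time. \emph{Found. Comput. Math.} 23, 2023.
\bibitem{Bro} R.~W. Brockett. Dynamical systems that sort lists, diagonalize matrices, and solve linear programming problems. \emph{Linear Algebra Appl.} 146, 1991.
\bibitem{CD} M.~T. Chu and K.~R. Driessel. The projected gradient method for least squares matrix approximations with spectral constraints. \emph{SIAM J. Numer. Anal.} 27, 1990.
\bibitem{CB} C.~Criscitiello and N.~Boumal. Efficiently escaping saddle points on manifolds. \emph{NeurIPS}, 2019.
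\bibitem{DKLH} H.~Daneshmand, J.~Kohler, A.~Lucchi and T.~Hofmann. Escaping saddles with stochastic gradients. \emph{ICML}, 2018.
\bibitem{DS} I.~Detherage and R.~Shah. Matrix factorizations with uniformly random pivoting. Preprint, 2025.
\bibitem{Du} S.~S. Du, C.~Jin, J.~D. Lee, M.~I. Jordan, B.~P\'oczos and A.~Singh. Gradient descent can take exponential time to escape saddle points. \emph{NeurIPS}, 2017.
\bibitem{El1} R.~Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. \emph{Geom. Funct. Anal.} 23, 2013.
\bibitem{El2} R.~Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. \emph{Probab. Theory Related Fields} 176, 2020.
\bibitem{Gis} N.~Gisin. Quantum measurements and stochastic processes. \emph{Phys. Rev. Lett.} 52, 1984.
\bibitem{GW} S.~D. G{\l}azek and K.~G. Wilson. Renormalization of Hamiltonians. \emph{Phys. Rev. D} 48, 1993.
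\bibitem{Glu} M.~Gluza. Double-bracket quantum algorithms for diagonalization. \emph{Quantum} 8, 2024. arXiv:2206.11772.
\bibitem{Jin} C.~Jin, R.~Ge, P.~Netrapalli, S.~M. Kakade and M.~I. Jordan. How to escape saddle points efficiently. \emph{ICML}, 2017.
\bibitem{LF} Z.~Li and J.~Feng. Discrete double-bracket flows for isotropic-noise invariant eigendecomposition. arXiv:2602.13759, 2026.
\bibitem{MMH} J.~B. Moore, R.~E. Mahony and U.~Helmke. Numerical gradient algorithms for eigenvalue and singular value calculations. \emph{SIAM J. Matrix Anal. Appl.} 15, 1994.
\bibitem{SR} S.~Savitz and G.~Refael. Stable unitary integrators for the numerical implementation of continuous unitary transformations. arXiv:1707.03407, 2017.
\bibitem{VG} A.~Villanueva and L.~P. Garc\'ia-Pintos. Hamiltonian and double-bracket flow formulations of quantum measurements. arXiv:2512.15412, 2025.
\bibitem{Weg} F.~Wegner. Flow-equations for Hamiltonians. \emph{Ann. Physik} 3, 1994.
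\end{thebibliography}

\section*{Related Works}

\paragraph{Double-Bracket Flows.}
The closest work is \cite{LF}, from which we take the algorithm, the shift invariance and
the questions. Flows with a fixed diagonal target and their discretizations go back to
\cite{Bro,MMH}, and integrators for the Wegner flow are developed in \cite{SR}. Gluza
\cite{Glu} studies iterations with varying diagonal operators and proposes random sign
matrices as one choice. That work proves first-order monotonicity but gives no global rate of
diagonalization.

\paragraph{Saddle Escape.}
Perturbed gradient methods escape strict saddles in polynomial time \cite{Jin}, also on
manifolds \cite{CB} and with degenerate noise that is correlated with negative curvature
\cite{DKLH}. These analyses charge a fixed decrease to each escape. Theorem~\ref{thm:descent}
collects the decrease from all rows in every step, which is why its rates do not degrade with
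$n$. The two-trajectory coupling in the proof of Theorem~\ref{thm:tiny} is taken from
\cite{Jin}.

\paragraph{Martingale Localization.}
For a rank-one projector, \eqref{eq:mart} with $\kappa=1$ is the classical martingale of
quantum state reduction \cite{Gis,ABBH}. Its relation to double brackets is discussed in
\cite{VG}. It is also Eldan's stochastic localization \cite{El1} of a measure on the
coordinate vectors. The ideas of deriving $1/t$ decay from a squared covariance, and of
using entropy to improve the dependence on dimension, come from that literature \cite{El2}.
What is new here is the identity for arbitrary spectra, where $A^2$ is no longer an affine
function of $A$, and its counterpart for steps of constant size.

\paragraph{Other Eigensolvers.}
Jacobi's method with greedy or random pivots contracts $f$ by a factor $1-2/(n(n-1))$ per
rotation, in expectation for random pivots \cite{DS}. Spectral bisection diagonalizes a
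static matrix in nearly matrix multiplication time \cite{BGKS}. Neither result bounds the
running time of the double-bracket iteration.

\appendix

\section{Proof of the Martingale Identity}\label{app:mart}

If $H$ is diagonal with entries $h_i$, then $[A,H]_{ij}=B_{ij}(h_j-h_i)$. Hence
\begin{equation}\label{eq:first}
[A,[A,H]]_{ii}=2(Lh)_i .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:mart}]
Since $\Omega$ and the $X_i$ are skew-symmetric, It\^o's formula gives $\dd(MM^\top)=0$. So
the solution exists for all time and stays in $SO(n)$. It\^o's formula also gives
\[
\dd A=[A,\Omega]\,\dd t+\sqrt\kappa\sum_i[A,X_i]\,\dd\beta_i+\frac\kappa2\,T\,\dd t,\qquad
T:=\sum_i\bigl(AX_i^2+X_i^2A-2X_iAX_i\bigr).
\]
Let $V=\diag(B^2)$. From $X_i=BP_i-P_iB$, $P_iBP_i=0$ and $P_iABP_i=v_iP_i$ we get
\[
\sum_iX_i^2=-B^2-V,\qquad \sum_iX_iAX_i=BV+VB-BDB-\diag(BAB).
\]
Therefore
\[
\diag T=-2\diag(AB^2)-2DV+2\diag(BDB)+2\diag(BAB).
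\]
Substitute $A=D+B$. The terms $\diag(B^3)$ cancel, leaving $-4DV+4\diag(BDB)$, whose entries
are $-4(La)_i$. Together with \eqref{eq:first} this proves \eqref{eq:mart}. The drift of
$f=\frac12\|C\|^2-\frac12\|a\|^2$ follows from \eqref{eq:mart} and \eqref{eq:basic}.

For $\kappa\le1$, \eqref{eq:basic} and Jensen's inequality give
$\frac{\dd}{\dd t}\E f\le-\frac{8\kappa}{n}(\E f)^2$, which implies (i). Then $f(M_t)$ is a
nonnegative supermartingale whose mean tends to zero, so it tends to zero almost surely. For
$\kappa=1$, $a_t$ is a bounded martingale, and (ii) follows. For (iii), rotate a minimizer by a
small angle $\theta$ in the plane of two columns with different eigenvalues. Then
$\|\Omega\|^2$ has order $\theta^2$ and $\|L\|^2$ has order $\theta^4$.
\end{proof}

\section{Proof of the Expected Descent Theorem}\label{app:descent}

\subsection{Cayley Identities}

Fix $M$, and let $Z$ be diagonal with entries $\xi_i$. Put $\Lambda=\Delta+2b$ and
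\[
\Xi=\eta[A,D+Z]=\eta\Omega+\Xi_1,\qquad \Xi_1=\eta[B,Z],\qquad
G=(I-\tfrac12\Xi)^{-1},\qquad G_1=(I-\tfrac12\Xi_1)^{-1}.
\]
Let $R=\Cay(\Xi)=2G-I$, $A^+=R^\top AR$ and $W=G_1^\top BG_1$. Let $x=a^+-a$ be the change of
the diagonal. Condition \eqref{eq:step} gives
\[
\eta\Lambda^2\le\tfrac1{10},\qquad \eta b\Delta\le\tfrac1{80},\qquad
\kappa\le\eta b^2\le\tfrac1{40}.
\]

The spectra of $A$ and $D$ lie in one interval of length $\Delta$, and the spectrum of $D+Z$
lies in an interval of length $\Lambda$. Hence $\|B\|_2\le\Delta$ and
$\|\Xi\|_2\le\frac12\eta\Delta\Lambda\le\frac1{20}$. Skew-symmetry gives
$\|G\|_2,\|G_1\|_2\le1$. Commutation with a diagonal matrix is an entrywise multiplication, so
such operations are self-adjoint and commute with each other. In particular
$[\Xi,D]=\eta[\Omega,D+Z]$ and $[\Xi_1,D]=\eta[\Omega,Z]$. Combining this with the resolvent
identities $[R,Y]=2[G,Y]=G[\Xi,Y]G$ and $G-G_1=\frac\eta2G\Omega G_1$, we obtain
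\begin{equation}\label{eq:bounds}
\|[R,D]\|=2\|[G,D]\|\le\eta\Lambda\|\Omega\|,\qquad
\|[\Xi_1,D]\|\le2\eta b\|\Omega\|,\qquad
\|G^\top BG-W\|\le\eta\Delta\|\Omega\| .
\end{equation}

Since $GR^\top=R^\top G=G^\top$, we have $A^+-A=G^\top[A,\Xi]G$ and
$RNR^\top-N=G[\Xi,N]G^\top$. For diagonal $N$ we have $\langle N,B\rangle=0$, and so
$\langle N,R^\top BR\rangle=\langle[\Xi,N],G^\top BG\rangle$. This gives the exact
decomposition
\begin{equation}\label{eq:decomp}
\langle N,A^+-A\rangle=T_1+T_2+T_3+T_4,
\end{equation}
where
\begin{align*}
T_1&=\langle N,R^\top DR-D\rangle, & T_2&=\eta\langle[\Omega,N],G^\top BG\rangle,\\
T_3&=\langle[\Xi_1,N],G^\top BG-W\rangle, & T_4&=\eta\langle[B,N],[W,Z]\rangle .
\end{align*}
The term $T_4$ is the bias caused by the noise, and it is the one that needs cancellation.

\subsection{Cancellation to All Orders}

\begin{lemma}[Words in $B$ and $Z$]\label{lem:word}
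Let $w=B^{m_0}Z^{p_1}B^{m_1}\cdots Z^{p_q}B^{m_q}$, where $m_0,m_q\ge0$ and all other exponents
are positive. Suppose $p=\sum p_j\ge2$ and $m=\sum m_j\ge2$. Then there is a real number $c_w$
with $|c_w|\le b^p$ and
\[
\|\E w-c_wB^m\|\le\binom q2s^2b^{p-2}\Delta^{m-2}\|v\| .
\]
\end{lemma}

\begin{proof}
Let $\mu_j=\E\xi_1^{p_j}$ and $c_w=\mu_1\cdots\mu_q$. Let
$w_j=B^{m_j}Z^{p_{j+1}}\cdots B^{m_q}$ be the part of $w$ to the right of the $j$-th power of
$Z$. Replacing the powers of $Z$ by their means from left to right gives
\begin{equation}\label{eq:tele}
\E w-c_wB^m=\sum_{j=1}^{q-1}\mu_1\cdots\mu_{j-1}B^{m_0+\dots+m_{j-1}}\,
\E\bigl[(Z^{p_j}-\mu_jI)w_j\bigr].
\end{equation}
Row $i$ of the last expectation is $\E[(\xi_i^{p_j}-\mu_j)e_i^\top w_j]$. Let $w_j^{(i)}$ be
$w_j$ with $\xi_i$ set to zero. It is independent of $\xi_i$, so we may replace $w_j$ by
$w_j-w_j^{(i)}$ in this row. Changing one power of $Z$ at a time,
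\[
e_i^\top\bigl(w_j-w_j^{(i)}\bigr)=\sum_{l>j}\xi_i^{p_l}\,(w'_l)_{ii}\;e_i^\top w''_l .
\]
Here $w'_l$ is the part of $w_j$ to the left of the factor $Z^{p_l}$, and $w''_l$ is the part of
$w_j^{(i)}$ to the right of that factor.

The word $w'_l$ begins and ends with $B$. If $w'_l=B$, its diagonal is zero. Otherwise
$w'_l=BYB$, and $|(w'_l)_{ii}|\le\|Be_i\|^2\|Y\|_2=v_i\|Y\|_2$. By Cauchy--Schwarz,
$\E\bigl[|\xi_i^{p_j}-\mu_j|\,|\xi_i|^{p_l}\bigr]\le s^2b^{p_j+p_l-2}$. Bound every remaining
letter $B$ by $\Delta$ and every remaining letter $Z$ by $b$, and take the $\ell^2$ norm over
$i$. Each pair $j<l$ then contributes at most $s^2b^{p-2}\Delta^{m-2}\|v\|$ to the norm of
\eqref{eq:tele}.
\end{proof}

\begin{lemma}[Noise Bias]\label{lem:bias}
$\|\E[W,Z]\|\le\frac92\kappa\|v\|$.
\end{lemma}

\begin{proof}
Expand $WZ=\sum_{j_1,j_2\ge0}(-\frac12\Xi_1)^{j_1}B(\frac12\Xi_1)^{j_2}Z$ with
$\frac12\Xi_1=\frac\eta2(BZ-ZB)$. The terms with $j_1+j_2=j$ are words with $j+1$ letters $B$
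and $j+1$ letters $Z$, and their coefficients have total absolute value at most $(j+1)\eta^j$.
The series converges absolutely because $\rho:=\eta b\Delta\le\frac1{80}$. The term $j=0$ has
mean zero. By Lemma~\ref{lem:word}, $\E(WZ)=\psi(B)+Q$, where $\psi$ is a real power series and
\[
\|Q\|\le\kappa\|v\|\sum_{j\ge1}(j+1)\binom{j+1}2\rho^{j-1}
=\frac{2+\rho}{(1-\rho)^4}\,\kappa\|v\|\le\frac94\kappa\|v\| .
\]
The matrix $\psi(B)$ is symmetric. So it cancels from
$\E[W,Z]=\E(WZ)-\E(WZ)^\top=Q-Q^\top$.
\end{proof}

\subsection{Fluctuation of the Diagonal}

\begin{lemma}[Linear Part of the Increment]\label{lem:incr}
$x=2\eta L(a+\xi)+r$, where
$\E r_i^2\le\frac1{40}\eta^2v_i\bigl(\|\Omega e_i\|^2+2s^2v_i\bigr)$.
\end{lemma}

\begin{proof}
Let $S=[A,\Xi]$, which is symmetric. Write $Ge_i=e_i+u$, so that
$\|u\|\le\frac12\|\Xi e_i\|$. Then $x_i=(e_i+u)^\top S(e_i+u)$, and \eqref{eq:first} gives the
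decomposition with $r_i=2u^\top Se_i+u^\top Su$. We have
$\|\Xi e_i\|\le\eta\Lambda\sqrt{v_i}$ and $Se_i=(A-a_iI)\Xi e_i-\Xi Be_i$. Hence
$\|Se_i\|\le(\frac1{10}+\frac1{20})\sqrt{v_i}$. Also $\|S\|_2\le\Delta\|\Xi\|_2\le\Delta/20$.
Therefore
\[
|r_i|\le\bigl(\tfrac3{20}+\tfrac1{800}\bigr)\sqrt{v_i}\,\|\Xi e_i\|,\qquad\text{so}\qquad
r_i^2\le\tfrac1{40}v_i\|\Xi e_i\|^2 .
\]
Finally,
$\E\|\Xi e_i\|^2=\eta^2\sum_jB_{ij}^2\bigl((a_i-a_j)^2+2s^2\bigr)
=\eta^2(\|\Omega e_i\|^2+2s^2v_i)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:descent}]
By \eqref{eq:basic}, $f(M)-f(M^+)=\langle D,A^+-A\rangle+\frac12\|x\|^2$. Use
\eqref{eq:decomp} with $N=D$. By \eqref{eq:bounds},
\[
T_1=-\tfrac12\|[R,D]\|^2\ge-\tfrac{\eta}{20}\|\Omega\|^2,\qquad
T_3\ge-2\eta^2b\Delta\|\Omega\|^2\ge-\tfrac\eta{40}\|\Omega\|^2 .
\]
Next, $T_2=\eta\langle\Omega,[G^\top BG,D]\rangle$ and
\[
[G^\top BG,D]=G^\top\Omega G+[G^\top,D]BG+G^\top B[G,D].
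\]
Since $\|G-I\|_2\le\frac1{40}$, the right side differs from $\Omega$ by at most
$(\frac1{20}+\frac1{10})\|\Omega\|$. So $T_2\ge\frac{17}{20}\eta\|\Omega\|^2$. By
Lemma~\ref{lem:bias} and $\kappa\le\frac1{40}$,
\[
\E T_4\ge-\tfrac92\kappa\eta\|\Omega\|\|v\|
\ge-\tfrac\eta4\|\Omega\|^2-\tfrac{81}{160}\kappa\eta\|v\|^2 .
\]

For the quadratic term, $\E\|2\eta L(a+\xi)\|^2\ge4\kappa\eta\|L\|^2\ge4\kappa\eta\|v\|^2$.
Lemma~\ref{lem:incr} and $\eta v_i\le\frac1{40}$ give
$\E\|r\|^2\le\frac{\eta}{1600}\|\Omega\|^2+\frac1{20}\kappa\eta\|v\|^2$. The inequality
$\|z+r\|^2\ge\frac89\|z\|^2-8\|r\|^2$ now yields
\[
\tfrac12\E\|x\|^2\ge\bigl(\tfrac{16}9-\tfrac15\bigr)\kappa\eta\|v\|^2-\tfrac\eta{400}\|\Omega\|^2 .
\]
Add the five estimates. The coefficient of $\eta\|\Omega\|^2$ is
$\frac{17}{20}-\frac1{20}-\frac1{40}-\frac14-\frac1{400}>\frac12$. The coefficient of
$\kappa\eta\|v\|^2$ is $\frac{16}9-\frac15-\frac{81}{160}>1$.
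\end{proof}

\section{Proof of the Low-Rank Rate}\label{app:lowrank}

Keep the notation of Appendix~\ref{app:descent}, and set $\chi=\sqrt{\eta f\Gamma}$. Since
$\|B\|=\sqrt{2f}$ and $\kappa\le\frac1{40}$,
\begin{equation}\label{eq:chi}
\eta\|B\|\|\Omega\|\le2\chi,\qquad \kappa\eta\|B\|\|v\|\le\tfrac14\chi .
\end{equation}

\begin{lemma}[Increment in $\ell^1$]\label{lem:l1}
$\|\E x\|_1\le7\chi$ and $\E\|x\|_1\ge18\kappa\sqrt\eta\,f-\frac13\chi$.
\end{lemma}

\begin{proof}
Use \eqref{eq:decomp} with a deterministic diagonal $N$ such that $\|N\|_2\le1$. We have
$T_1=\sum_{i\neq j}N_{ii}R_{ji}^2(a_j-a_i)$ and $\|R-I\|\le\|\Xi\|\le\eta\Lambda\|B\|$. Hence
$|T_1|\le\|R-I\|\,\|[R,D]\|\le\frac\eta{10}\|B\|\|\Omega\|$. By \eqref{eq:bounds},
$\|\Xi_1\|\le2\eta b\|B\|$ and Lemma~\ref{lem:bias},
\[
|T_2|\le2\eta\|B\|\|\Omega\|,\qquad |T_3|\le\tfrac\eta{20}\|B\|\|\Omega\|,\qquad
|\E T_4|\le9\kappa\eta\|B\|\|v\| .
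\]
The first claim follows from \eqref{eq:chi} on taking the supremum over $N$.

For the second claim, Lemma~\ref{lem:incr} gives
\[
b\,\E|x_i|\ge\E[\xi_ix_i]\ge2\kappa v_i-s(\E r_i^2)^{1/2}
\ge\tfrac32\kappa v_i-\tfrac16s\eta\sqrt{v_i}\,\|\Omega e_i\| .
\]
Sum over $i$, and use $s\le b$, $1/b\ge6\sqrt\eta$, Cauchy--Schwarz and \eqref{eq:chi}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
Assume $\nu>0$, and shift $C$ by a median eigenvalue. Then $\|C\|_*=\nu$ and
$\|C\|_2\le\Delta$. So for every $M$ we have $\|a\|_1\le\nu$ and $2f\le\Delta\nu$. Define
$\phi$ by $\phi(0)=\phi'(0)=0$ and $\phi''(t)=1/(|t|+\nu/n)$. Put $\Phi(a)=\sum_i\phi(a_i)$ and
$\ell=\log(n+1)>1$.

On the $\ell^1$ ball of radius $\nu$ we have $\|\nabla\Phi\|_\infty\le\ell$ and
$0\le\Phi\le\nu\ell$. By Cauchy--Schwarz, also
$x^\top\nabla^2\Phi\,x\ge\|x\|_1^2/(2\nu)$ on this ball. Taylor's formula gives
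\[
\E\Phi(a^+)-\Phi(a)\ge-\ell\|\E x\|_1+\frac{(\E\|x\|_1)^2}{4\nu}.
\]
Let $\alpha=18\kappa\sqrt\eta f$, so that $\alpha\le\nu$. By Lemma~\ref{lem:l1},
$(\E\|x\|_1)^2\ge2\alpha\E\|x\|_1-\alpha^2\ge\alpha^2-\frac23\alpha\chi$. Hence
\begin{equation}\label{eq:entropy}
\E\Phi(a^+)-\Phi(a)\ge\frac{81\kappa^2\eta f^2}{\nu}-8\ell\sqrt{\eta f\Gamma}.
\end{equation}

The sequence $\bar f_j=\E f(M_j)$ is nonincreasing. Suppose it lies in $[t,2t]$ for $m$
consecutive indices. Over those indices $\sum\bar f_j\le2mt$, and $\sum\E\Gamma(M_j)\le2t$ by
Theorem~\ref{thm:descent}. Sum \eqref{eq:entropy} over them, and use Jensen's inequality and
Cauchy--Schwarz:
\[
81\kappa^2\eta mt^2/\nu\le\nu\ell+16\ell t\sqrt{\eta m}.
\]
With $z=t\sqrt{\eta m}/\nu$ this reads $81\kappa^2z^2\le\ell(1+16z)$. So
$z\le\ell/(4\kappa^2)$, that is, $m\le\nu^2\ell^2/(16\kappa^4\eta t^2)$. If $\bar f_k>0$, summing
over $t=2^i\bar f_k$ for $i\ge0$ gives $k\le\nu^2\ell^2/(12\kappa^4\eta\bar f_k^2)$. This implies
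the claim.
\end{proof}

\section{Proof for Exponentially Small Fluctuations}\label{app:tiny}

\begin{proof}[Proof of Theorem~\ref{thm:tiny}]
Rescale and shift so that $\Delta=1$, $\|C\|_2\le1$ and $\eta=\frac1{40}$. All implied constants
are absolute. With a small constant $c_0$ and a large constant $K_0$, set
\[
\gamma=\frac{\varepsilon}{2n},\qquad \rho=c_0\gamma^4,\qquad
\tau=\Bigl\lceil K_0\gamma^{-3}\log\frac1{\gamma s}\Bigr\rceil .
\]
If $s\tau\sqrt n>\rho$, then $1/s\le\gamma^{-O(1)}$, and Theorem~\ref{thm:main}(ii) gives the
result. So assume $s\tau\sqrt n\le\rho$. We claim that, from any start with
$f(M_0)\ge\varepsilon/2$,
\begin{equation}\label{eq:escape}
\mathbb P\Bigl(\sum_{j<\tau}\|\Omega(M_j)\|\ge\rho\Bigr)\ge\frac12 .
\end{equation}

\textbf{Step 1 (Coupling).}
Let $A,D,\Omega,L,v$ refer to $M_0$, and choose $i$ with $v_i\ge\gamma$. Pair the noise sequences
that differ only in the sign of $\xi_{0,i}$. It suffices to show that the event in
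\eqref{eq:escape} holds for at least one member of each pair. Suppose it fails for both runs,
$M_j$ and $M'_j$. Then $\|\Omega\|<\rho$. The length of step $j$ is at most
$\|\Xi\|\le\eta(\|\Omega(M_j)\|+s\sqrt n)$, so both runs stay within $\rho$ of $M_0$ up to time
$\tau$.

\textbf{Step 2 (Linearization).}
The derivative of $\Omega(\cdot)$ at $M_0$ in the direction $M_0U$, for skew $U$, is
\[
(\ad_A\circ\diag\circ\ad_A-\ad_D\circ\ad_A)U=\mathcal HU+\tfrac12[\Omega,U].
\]
Here $\mathcal H$ is the self-adjoint part of this operator, and its norm is at most $2$.

Let $U_j$ be the skew part of $M_0^\top(M_j-M'_j)$. The matrix $(M_j+M_j')^\top(M_j-M'_j)$ is
skew, so the symmetric part of $M_0^\top(M_j-M'_j)$ has norm $O(\rho\|U_j\|)$. In the notation of
Appendix~\ref{app:descent}, with primes for the second run,
\[
M_{j+1}-M'_{j+1}=(M_j-M'_j)R+M'_jG(\Xi-\Xi')G' .
\]
The factors $R$, $G$, $G'$ and $M_0^\top M'_j$ are all $I+O(\rho)$. The polynomial map
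$\Omega(\cdot)$ has second derivative $O(1)$, in Frobenius norm, on the operator-norm unit ball.
For $j\geq1$ the two runs share $Z_j$, and $\|Z_j\|_2=s\le\rho$. Therefore, with $X=[A,P_i]$,
\[
U_1=\pm2\eta s\bigl(X+O(\rho\|X\|)\bigr),\qquad
U_{j+1}=(I+\eta\mathcal H)U_j+O(\rho\|U_j\|)\quad(1\le j<\tau).
\]
By \eqref{eq:first}, $\|X\|^2=2v_i\le1$ and $\|[D,X]\|=\|[\Omega,P_i]\|\le\rho$,
\begin{equation}\label{eq:curv}
\langle X,\mathcal HX\rangle=4\|Le_i\|^2-\langle[D,X],[A,X]\rangle\ge4v_i^2-\rho\ge\gamma\|X\|^2 .
\end{equation}

\textbf{Step 3 (Growth).}
The operator $\mathcal H$ has fewer than $n^2$ eigenvalues. So some interval
$(\omega,\omega+h)\subset[0,\gamma/2]$ of length $h=\gamma^3/2$ contains none of them. Let
$u_j^+$ and $u_j^-$ be the norms of the spectral components of $U_j$ above and below this
interval. By \eqref{eq:curv}, the upper component of $X$ has norm at least
$\frac12\sqrt\gamma\|X\|$. Thus $u_1^+\ge\theta u_1^-$ with $\theta=\frac14\sqrt\gamma$, and
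$u_1^+\ge\eta s\gamma/2$.

If $u_j^+\ge\theta u_j^-$, the error term in Step 2 is $O(\rho/\theta)u_j^+$. For small $c_0$ this
is at most $\frac14\eta hu_j^+$. Hence
\[
u_{j+1}^+\ge\bigl(1+\eta\omega+\tfrac34\eta h\bigr)u_j^+,\qquad
\theta u_{j+1}^-\le\bigl(1+\eta\omega+\tfrac14\eta h\bigr)u_j^+ .
\]
By induction, $u_\tau^+\ge(1+\frac34\eta h)^{\tau-1}\eta s\gamma/2$. For large $K_0$ this exceeds
$2\rho$, which contradicts Step 1. So \eqref{eq:escape} holds.

\textbf{Step 4 (Counting).}
If $\E f(M_k)>\varepsilon$, then $\mathbb P(f(M_k)\ge\varepsilon/2)\ge\gamma$, because $f\le n/8$.
By the Markov property, \eqref{eq:escape}, Cauchy--Schwarz and Theorem~\ref{thm:descent},
\[
\E f(M_k)-\E f(M_{k+\tau})\ge\frac{\gamma\eta\rho^2}{4\tau}.
\]
The sequence $\E f(M_k)$ is nonincreasing and starts at a value at most $n/8$. So it is at most
$\varepsilon$ after $O(n\tau^2/(\gamma\rho^2))\le\gamma^{-O(1)}\log^2(1/s)$ steps.
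\end{proof}

\section{Proofs of the Lower Bounds}\label{app:lower}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
The iteration preserves the block structure. Consider a block with diagonal entries $m\pm z$ and
off-diagonal entry $o\ne0$, so that $z^2+o^2=w^2/4$. One step rotates it by the angle
$\theta=2\arctan(t/2)$, where $t=\eta o(\xi_2-\xi_1-2z)$. The new off-diagonal entry is
$o^+=o\cos2\theta+z\sin2\theta$. We have $\cos2\theta\ge1-2t^2$,
$|\sin2\theta-2t|\le\frac32|t|^3$ and $|t|\le\eta\Lambda|o|$. With \eqref{eq:step},
\[
\frac{\E o^+}{o}\ge1-4\eta z^2-2\E t^2-\frac{3|z|}{2|o|}\E|t|^3
\ge1-4\eta(z^2+o^2)=1-\eta w^2>0 .
\]
Jensen's inequality gives $\E(o^+)^2\ge(1-\eta w^2)^2o^2$, and this also holds when $o=0$. Sum over
the blocks and iterate.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:spike}]
Here $A=uu^\top$ with $u=M^\top u_\star$. Let $p=\max_iu_i^2$, so that
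$f=\frac12(1-\sum_iu_i^4)\ge\frac12(1-p)$. Define $z_i=u_i(u_i^2-\sum_ju_j^4)$. Then $z\perp u$,
$|z_i|\le p|u_i|$ and $\Omega=uz^\top-zu^\top$. One step rotates $u$ towards $z$ by an angle at most
$\eta\|z\|$. Hence
\[
|u_i^+|\le|u_i|+\eta|z_i|\le(1+\eta p)|u_i| .
\]
It follows that $1/p^+\ge1/p-2\eta$, and so $1/p_k\ge1/p_0-2\eta k$.

The initial vector is uniform on the sphere, so $\mathbb P(u_i^2>t)\le2e^{-nt/2}$
\cite[Lemma~2.2]{Ball}. By a union bound, $p_0\le4\log n/n$ with probability at least $1-2/n$. On
this event $p_k\le\frac12$, and hence $f(M_k)\ge\frac14$, whenever $\eta k\le n/(8\log n)-1$.
\end{proof}

\end{document}
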